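\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Joint density of off-diagonal entries of the Wigner $K$-matrix with absorption: one column in the GOE and in the GOE--GUE crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Gaussian random matrix model of a chaotic cavity with uniform absorption and real channel vectors, we prove explicit formulas for the large-$N$ joint density of the real and imaginary parts of the entries in one column of the Wigner reaction matrix. They hold at every bulk energy, for any fixed number of channels, and for any fixed strength of time-reversal symmetry breaking in the Pandey--Mehta crossover. For the GOE the joint density of the real and imaginary parts of an off-diagonal entry, left open by Belga Fedeli and Fyodorov, reduces to a single integral.
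\end{abstract}

\section{Introduction}

In the Heidelberg approach to chaotic scattering \cite{VWZ,FSrev}, a closed cavity is represented by a large random Hermitian $N\times N$ matrix $H$, and $M$ attached channels by vectors $w_1,\dots,w_M$. The scattering matrix is the Cayley transform of the Wigner reaction matrix,
\begin{equation}\label{K}
S=\frac{1-iK}{1+iK},\qquad K_{ab}=w_a^\dagger(z-H)^{-1}w_b .
\end{equation}
One takes $H$ from the Gaussian Orthogonal Ensemble (GOE) if the system is invariant under time reversal, and from the Gaussian Unitary Ensemble (GUE) if this invariance is fully broken. Partial breaking is described by the ensemble of Pandey and Mehta \cite{PM}. In microwave experiments $K$ is essentially the impedance matrix, and the distributions of its off-diagonal entries have been measured \cite{LTS}.

Uniform absorption is modelled by giving the energy $z$ an imaginary part comparable with the level spacing. All entries of $K$ are then complex. The law of a diagonal entry was found throughout the crossover by Savin, Sommers and Fyodorov \cite{SSF}, using supersymmetry.

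Less is known about off-diagonal entries. Rozhkov, Fyodorov and Weaver \cite{RFW} obtained the law of $|K_{ab}|^2$ for the GUE and its variance for the GOE. Fyodorov and Nock \cite{FN} treated the GOE without absorption. Belga Fedeli and Fyodorov \cite{BF} treated the GOE with absorption. They expressed the characteristic functions of $\Re K_{ab}$ and of $\Im K_{ab}$, taken separately, as double integrals. Their derivation is for independent channels at the centre of the spectrum, and they left the joint density open.

Two other lines of work are close to this problem. Brouwer and Beenakker \cite{BB} found the law of the reflection eigenvalues for two channels, modelling absorption by a fictitious lead. Grabsch \cite{Gr} extended it to more channels in the pure symmetry classes. For off-diagonal entries of $S$, supersymmetry gives multiple-integral representations of the characteristic functions \cite{Kum}, recently extended to partially broken time-reversal invariance by Gluth, Aldabag and Guhr \cite{GAG}. We are not aware that the joint density of $\Re K_{ab}$ and $\Im K_{ab}$ has been extracted from either, for the GOE or in the crossover.

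The goal of this paper is to find that density, with full proofs, for the GOE and for the whole crossover. We obtain the joint law of an entire column of $K$, at any bulk energy and for real Gaussian channel vectors with any covariance between the channels. The entries of a column are values of one wave field, and they are Gaussian once the intensity and the phase rigidity of that field are given. This picture is familiar for eigenfunctions in the crossover \cite{LBB} and for lossless open billiards \cite{Br}. Our main step is to show that, with absorption, the diagonal entry and the phase rigidity have an elementary joint density. We consider Gaussian ensembles only. When time-reversal invariance is partially broken we do not determine the joint law of different columns, such as that of $(K_{12},K_{21})$.

\section{Discussion of the main results}

Fix $M\ge2$, an energy $\lambda\in(-2,2)$, an absorption $\alpha>0$ and a crossover parameter $\kappa\ge0$. Put $\nu=\sqrt{1-\lambda^2/4}$, so that $\nu/\pi$ is the semicircle density. In (\ref{K}) take
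\begin{equation}\label{model}
H=G+\frac{i}{\nu N}A,\qquad z=\lambda+\frac{i\alpha}{\nu N}.
\end{equation}
Here $G$ is a GOE matrix with density proportional to $e^{-N\Tr G^2/4}$, and $A$ is real antisymmetric with independent $\mathcal N(0,\kappa)$ entries above the diagonal. Unless stated otherwise the channel vectors are real with law $\mathcal N(0,\mathbf 1_N/N)$, and $G,A,w_1,\dots,w_M$ are independent. For $\kappa=\lambda=0$ this is the GOE model of \cite{BF}. We describe the normalized matrix
\[
\widehat K=\nu^{-1}\Big(K-\frac\lambda2\mathbf 1_M\Big).
\]
None of its limit laws below depends on $\lambda$. This proves the rescaling rule proposed in Note 2 of \cite{BF}.

\subsection{Systems with partially broken time-reversal invariance}

\subsubsection{Uncorrelated channel vectors}

The field excited by the first channel is $\psi=\nu^{-1}(z-H)^{-1}w_1$. Define the diagonal entry $k$ and the complex phase rigidity $\rho$ by
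\[
k=\widehat K_{11}=u-iv,\qquad \rho=\rho_1+i\rho_2=\frac{\psi^T\psi}{\psi^\dagger\psi},
\]
and set
\begin{equation}\label{xl}
\delta=1-|\rho|^2,\qquad x=\frac{1+|k|^2}{2v},\qquad
\ell=x-\frac{\Re[\bar\rho(1+k^2)]}{2v}=x(1-\rho_1)+v\rho_1+u\rho_2 .
\end{equation}
For a function $f(t,\sigma)$ write
\[
\langle f\rangle=\int_{-1}^1dt\int_0^{1-t^2}d\sigma\;f(t,\sigma)\,e^{2\alpha t-2\kappa\sigma},
\qquad \mu_0=\langle1\rangle,\quad\mu_1=\langle t\rangle,\quad\mu_2=\langle\sigma\rangle .
\]
The three constants $\mu_0,\mu_1,\mu_2$ depend only on $\alpha$ and $\kappa$. Finally put
\begin{align*}
g_1&=\alpha^2\mu_0+2\alpha\kappa\mu_1,\\
g_2&=2\kappa^2\mu_0+\delta\Big[\frac{\kappa-\alpha^2}2\,\mu_0-2\kappa^2\mu_2\Big],\\
g_3&=2\kappa(\alpha\mu_0+\kappa\mu_1)+\delta\Big[\frac{\alpha^2-3\kappa}2\,\mu_1-\alpha\kappa\mu_2\Big].
\end{align*}

\begin{proposition}\label{P1}
For fixed $\lambda\in(-2,2)$, $\alpha>0$ and $\kappa\ge0$, the law of $(k,\rho)$ converges in total variation as $N\to\infty$. The limit has, with respect to $du\,dv\,d^2\rho$ on $\{v>0,\ |\rho|<1\}$, the probability density
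\begin{equation}\label{main}
\mathcal P(k,\rho)=\frac{2\alpha^2}{\pi^2}\;\frac{g_1\ell+g_2x+g_3}{v^2\,\delta^{7/2}}\;
\exp\Big(-\frac{2(\alpha\ell+\kappa|\rho|^2)}{\delta}\Big).
\end{equation}
\end{proposition}

This density determines the whole column. Define
\begin{equation}\label{Gamma}
\Gamma=\frac v{2\alpha}\begin{pmatrix}1+\rho_1&\rho_2\\ \rho_2&1-\rho_1\end{pmatrix},
\qquad c=\delta^{-1/2},\qquad q=1-\rho_1,
\end{equation}
\[
h_{-1}=\frac{g_1+g_2/q}{2c},\qquad h_0=g_3+\frac{h_{-1}}{2\alpha c},\qquad
h_1=\frac{g_1-g_2/q}{2c}+c\,g_2 .
\]
We write $\mathcal K_p$ for the Bessel--Macdonald function of order $p$.

\begin{proposition}\label{P2}
Under the same assumptions, $(\widehat K_{11},\widehat K_{21},\dots,\widehat K_{M1})$ converges in total variation to $(k,\zeta_2,\dots,\zeta_M)$. Here $(k,\rho)$ has density \eqref{main}, and given $(k,\rho)$ the vectors $(\Re\zeta_a,\Im\zeta_a)$ are independent with law $\mathcal N(0,\Gamma)$. The joint density of the off-diagonal entries on $\mathbb C^{M-1}$ is
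\begin{equation}\label{column}
4\Big(\frac\alpha\pi\Big)^{M+1/2}\int_{|\rho|<1}d^2\rho\;\frac{c^{11/2}\,e^{-2\kappa(c^2-1)}}{q^{M}}
\sum_{p=-1}^{1}h_p\,\frac{\mathcal K_{M-p-1/2}(2\alpha cr)}{r^{M-p-1/2}},
\end{equation}
where $r^2=1+q^{-1}\sum_{a=2}^M\big(|\zeta_a|^2-\Re(\bar\rho\zeta_a^2)\big)$.
\end{proposition}

The Bessel functions in (\ref{column}) have half-integer order, so the integrand is elementary.

\medskip\noindent
{\bf Note 1.} The modulus of the phase rigidity has a closed-form distribution. Appendix B shows that, under (\ref{main}),
\begin{equation}\label{tail}
\mathrm{Prob}(c>y)=4\alpha\,Q(y)\,e^{-2\alpha y-2\kappa(y^2-1)},\qquad y\ge1,
\end{equation}
where
\begin{equation}\label{Q}
Q(y)=\frac{\kappa\mu_0}2\,y^3+\frac{g_1+\kappa\mu_0}{4\alpha}\,y^2
+\frac{3\mu_0+2\alpha\mu_1-4\kappa\mu_2}8\Big(y+\frac1{2\alpha}\Big).
\end{equation}

\noindent
{\bf Note 2.} The limit $\kappa\to\infty$ provides a check. Then $\rho$ is of order $\kappa^{-1/2}$, while $g_2\sim\kappa\int_{-1}^1e^{2\alpha t}dt$, $g_3\sim\kappa\int_{-1}^1te^{2\alpha t}dt$ and $g_1=O(1)$. For $M=2$, with $r^2=1+|\zeta_2|^2$ and $y=2\alpha r$, formula (\ref{column}) becomes
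\[
\frac{\alpha e^{-y}}{2\pi}\Big[\frac{\sinh2\alpha}r
+\Big(2\cosh2\alpha-\frac{\sinh2\alpha}{2\alpha}\Big)\frac{1+y^{-1}}{r^2}
+\frac{\sinh2\alpha}{r^3}\Big(1+\frac3y+\frac3{y^2}\Big)\Big].
\]
This is the GUE density in Proposition 1 of \cite{BF}, with the derivatives carried out.

\subsubsection{Correlated channel vectors}

Let the real channel vectors be centred and jointly Gaussian, independent of $H$, with $\E\,w_aw_b^T=\Sigma_{ab}\mathbf 1_N/N$ for a fixed positive definite $\Sigma$. Write $w_a=(\Sigma_{a1}/\Sigma_{11})w_1+w_a^\perp$. The vectors $w_a^\perp$ are independent of $w_1$. The conditioning argument of Section \ref{sec:col} therefore shows that the first column of $K$ converges in total variation to
\[
\Big(\Sigma_{a1}\big(\tfrac\lambda2+\nu k\big)+\nu\zeta_a\Big)_{a=1}^M .
\]
Again $(k,\rho)$ has density (\ref{main}). Given $(k,\rho)$, the $\zeta_a\in\mathbb C=\mathbb R^2$ are centred and jointly Gaussian, with covariance blocks $(\Sigma_{11}\Sigma_{ab}-\Sigma_{a1}\Sigma_{b1})\Gamma$.

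\subsection{Systems with preserved time-reversal invariance}

Everything above applies to the GOE, $\kappa=0$, where
\[
\mu_0=\frac{2\alpha\cosh2\alpha-\sinh2\alpha}{2\alpha^3},\qquad \mu_1=\frac12\frac{d\mu_0}{d\alpha}.
\]
In this case the density of one off-diagonal entry needs only one integration.

\begin{proposition}\label{P3}
Let $\kappa=0$, $\lambda\in(-2,2)$ and $\alpha>0$. For real $\xi,\eta$ and $r>|\eta|$ define
\[
R=r^2-\eta^2,\qquad \varphi=r+\frac rR+\frac{\xi^2}r,\qquad
\epsilon=\frac R{\alpha r},\qquad n=r^2+\frac{\xi^2\eta^2}{r^2},
\]
\begin{align*}
b_0&=\mu_0\Big[1+2\xi^2+2\eta^2+R^2\Big(1+\frac{\xi^2}{r^2}\Big)^2+\epsilon^2\Big]+4R\Big(\mu_0-\frac{\mu_1}\alpha\Big),\\
b_1&=2\mu_0\epsilon(1+n)+4\mu_1R\varphi,\qquad b_2=2\mu_0n .
\end{align*}
Then the law of $(\Re\widehat K_{12},\Im\widehat K_{12})$ converges in total variation, as $N\to\infty$, to the law with density
\begin{equation}\label{goe}
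\mathcal P(\xi,\eta)=\frac{\alpha^4}{4\pi^2}\int_{|\eta|}^\infty\frac{dr}{R^3}
\Big[b_0\mathcal K_0(\alpha\varphi)+b_1\mathcal K_1(\alpha\varphi)+b_2\mathcal K_2(\alpha\varphi)\Big].
\end{equation}
\end{proposition}

The two distributions studied in Proposition 2 of \cite{BF} are the marginals of (\ref{goe}).

\medskip\noindent
{\bf Note 3.} The proof gives the law of the whole $2\times2$ block. Write $Z=U+iY$ for the complex conjugate of $(\widehat K_{ab})_{a,b\le2}$, and put $T=\Tr Y^{-1}(1+U^2+Y^2)$. For $\kappa=0$ the limiting density of $Z$, with respect to $\prod_{a\le b}dU_{ab}\,dY_{ab}$ on $\{Y>0\}$, is
\begin{equation}\label{block}
\frac{\alpha^5e^{-\alpha T/2}}{32\pi^3(\det Y)^4}
\Big[\mu_0\big(1+\Tr Z\bar Z+|\det Z|^2\big)+\Big(2\mu_1T+4\mu_0-\frac{8\mu_1}\alpha\Big)\det Y\Big].
\end{equation}
This is the $K$-matrix form of the two-channel law of \cite{BB,Gr}. For it we claim only a proof from the Hamiltonian model (\ref{model}).

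\medskip\noindent
{\bf Note 4.} The limits for $\widehat K$ in Propositions \ref{P2} and \ref{P3} also hold, in distribution, for deterministic real orthonormal channel vectors. Indeed, let $W=(w_1,\dots,w_M)$ be Gaussian. By orthogonal invariance, the reaction matrix for orthonormal channels has the law of $(W^TW)^{-1/2}K(W^TW)^{-1/2}$. Here $W^TW\to\mathbf 1_M$ in probability, and every column of $K$ is tight by Proposition \ref{P2}.

\section{Derivations of the main results}

\subsection{Reduction to a bordered determinant}\label{sec:prelim}

Put $\theta=\lambda/(2\nu)$, so that $\nu^{-2}=1+\theta^2$. Let
\[
L=\nu(z-H)=\nu(\lambda-G)+\frac iN(\alpha-A).
\]
This matrix is always invertible, and its law is invariant under conjugation by $O(N)$. Separating the first two rows and columns, write
\[
L=L[m,\beta]=\begin{pmatrix}m/N&-\beta^\dagger/N\\-\beta/N&L'\end{pmatrix}.
\]
We keep the notation $L[\cdot,\cdot]$ when the border is replaced and $L'$ is unchanged. For any $2\times2$ matrix $B$,
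\begin{equation}\label{conj}
\det L[B^\dagger mB,\beta B]=|\det B|^2\det L[m,\beta].
\end{equation}
The following lemma is proved in Appendix A.

\begin{lemma}\label{L1}
Let $m$ be a deterministic complex $2\times2$ matrix. Let $\beta$ be independent of $L'$, with rows that are independent copies of a centred, possibly degenerate, Gaussian vector $(\beta_1,\beta_2)\in\mathbb C^2=\mathbb R^4$. Put
\[
\Lambda_N=N^{-2}\nu^{2N-1}e^{N(\lambda^2/2-1)}e^{\kappa(1-\theta^2)} .
\]
Then $\Lambda_N^{-1}\E|\det L[m,\beta]|^2$ is a polynomial of bounded degree in the entries of $m$, $C=(\E\bar\beta_l\beta_{l'})$, $D=(\E\beta_l\beta_{l'})$ and their conjugates. Its coefficients converge as $N\to\infty$. For $C=\diag(C_1,C_2)$ and $D=\diag(D_1,D_2)$ the limit equals $\langle F(m-\theta C)\rangle$, where
\begin{align}
F(m)={}&\Pi_1\Pi_2+|m_{12}m_{21}|^2-2\Re(m_{12}m_{21}\bar d_1\bar d_2)\notag\\
&+(1-t^2-\sigma)C_1C_2\big(|m_{12}|^2+|m_{21}|^2\big)+2\sigma\,\Re(m_{12}\bar m_{21}D_1\bar D_2),\label{F}
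\end{align}
$d_l=m_{ll}+itC_l$ and $\Pi_l=|d_l|^2+(1-t^2-\sigma)C_l^2+\sigma|D_l|^2$.
\end{lemma}

We shall twice integrate an $O(N)$-invariant function of a real $N\times2$ matrix $V$. Put $\Gamma=V^TV/N$ and $\Delta=\det\Gamma$. By the Wishart formula, Lebesgue measure in $V$ has the image
\begin{equation}\label{vol}
\Omega_N\Delta^{(N-3)/2}\,d\Gamma,\qquad
\Omega_N=\frac{(2\pi N)^N}{4\pi(N-2)!}\sim\frac{(2\pi e)^NN^{3/2}}{2(2\pi)^{3/2}},
\end{equation}
where $d\Gamma=d\Gamma_{11}d\Gamma_{22}d\Gamma_{12}$. By invariance we may take $V=\sqrt N\binom B0$, with $B$ real and $B^TB=\Gamma$. For the actual border $(m,\beta)$ of $L$ we then have
\begin{equation}\label{border}
B^TmB=X+i\alpha\Gamma+i\tau\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\qquad\text{each row of }\beta B\text{ is }s+is' .
\end{equation}
Here $\tau\sim\mathcal N(0,\kappa\Delta)$, and the real $2$-vectors $s$ and $s'$ have laws $\mathcal N(0,\nu^2N\Gamma)$ and $\mathcal N(0,\kappa\Gamma)$. The real symmetric matrix $X$ equals $\nu NB^T(\lambda-G_{[2]})B$, where $G_{[2]}$ is the upper $2\times2$ block of $G$. Its density is
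\begin{equation}\label{pX}
\frac{e^{-N\lambda^2/2}}{2\nu^3(2\pi N\Delta)^{3/2}}
\exp\Big(\theta\Tr\Gamma^{-1}X-\frac{\Tr(\Gamma^{-1}X)^2}{4\nu^2N}\Big).
\end{equation}
The variables $X$, $\tau$, $L'$ and the vectors $s,s'$ of all the rows are independent.

\subsection{Derivation for partially broken time-reversal invariance}

We prove Proposition \ref{P1}, including the case $\kappa=0$. We have $\psi=L^{-1}w$ with $w=w_1$. Take $V=(\Re\psi,\Im\psi)$ and $I=\Tr\Gamma$. Since $\theta+k=w^T\psi=\psi^\dagger L^\dagger\psi$, we have $v=\alpha I$. Hence $\Gamma=V^TV/N$ is the matrix in (\ref{Gamma}), and
\begin{equation}\label{jac}
\Delta=\tfrac14I^2\delta,\qquad d\Gamma=\tfrac14I^2\,dI\,d^2\rho .
\end{equation}

We use the Rice formula in the following form \cite[Theorem 6.2]{AW}. \emph{Let $\mathcal Z$ be an $\mathbb R^d$-valued Gaussian field with $C^1$ paths on an open subset of $\mathbb R^d$. Suppose that each $\mathcal Z(p)$ has a density $f_p$, and that almost surely $\det\mathcal Z'\ne0$ at every zero. Then the expected number of zeros in a Borel set is the integral over that set of $f_p(0)\,\E[\,|\det\mathcal Z'(p)|\mid\mathcal Z(p)=0]$.}

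Apply it to
\[
\mathcal Z(\psi,u)=\big(L\psi-w,\ w^T\Re\psi-\theta-u\big),\qquad(\psi,u)\in\mathbb C^N\times\mathbb R,\quad\Delta>0 .
\]
Here $|\det\mathcal Z'|=|\det L|^2>0$. The only possible zero is the actual value of $(\psi,u)$. The formula therefore gives the density of $(\psi,u)$ on $\{\Delta>0\}$. The existence of $f_p$ will be clear from the computation.

Take $V=\sqrt N\binom B0$. Then the first two components of $\psi$ are $\sqrt NB\mathbf e$, where $\mathbf e=(1,i)^T$, and the others vanish. The equations $\mathcal Z=0$ do not involve $L'$. They split into independent groups: one for each row $j\ge3$, and one formed by the remaining five real equations. Below $e_1=(1,0)^T$ and $E=\left(\begin{smallmatrix}1&0\\ i&1\end{smallmatrix}\right)$.

\medskip\noindent
\emph{The rows $j\ge3$.} Let $\omega$ be $\sqrt N$ times the $j$th component of $w$. The real and imaginary parts of $-\sqrt N(L\psi-w)_j$ form the vector
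\begin{equation}\label{row}
(s_1-s_2'+\omega,\ s_2+s_1').
\end{equation}
It is centred, with covariance $\nu^2N\Gamma+\kappa\adj\Gamma+e_1e_1^T$. Note that $\Tr(\Gamma^{-1}\adj\Gamma)=I^2/\Delta-2$. The product over $j\ge3$ of the densities of $(L\psi-w)_j$ at zero is thus asymptotic to
\begin{equation}\label{rows}
(2\pi\nu^2\sqrt\Delta)^{2-N}
\exp\Big(-\frac{1+\theta^2}2\Big[\frac{\kappa I^2}\Delta-2\kappa+e_1^T\Gamma^{-1}e_1\Big]\Big).
\end{equation}

Condition on the vanishing of (\ref{row}). The vector $(s',\omega)$ remains centred Gaussian, and its covariance changes by $O(1/N)$. The corresponding row of $\beta BE$ becomes $(-\omega,\,-s_1'+is_2')$. Its covariance matrices therefore tend to
\begin{equation}\label{CD}
C=\diag(1,\kappa I),\qquad D=\diag(1,\kappa I\bar\rho).
\end{equation}

\noindent
\emph{The remaining equations.} Let $y=V^Tw$, which has law $\mathcal N(0,\Gamma)$. Multiply the first two components of $L\psi-w$ by $\sqrt NB^T$. This turns them into $B^TmB\mathbf e-y$ and contributes the Jacobian factor $N^2\Delta$. By (\ref{border}), the five equations are equivalent to
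\begin{equation}\label{solve}
\begin{gathered}
y=(\theta+u,\,-v)^T,\qquad X_{11}=y_1+\alpha\Gamma_{12}+\tau,\\
X_{12}=-\alpha\Gamma_{11},\qquad X_{22}=\tau-\alpha\Gamma_{12}.
\end{gathered}
\end{equation}
The linear map $(X,y)\mapsto(X\mathbf e-y,y_1)$ has determinant $\pm1$. For given $\tau$, this group therefore contributes the density (\ref{pX}) multiplied by
\begin{equation}\label{top}
N^2\Delta\cdot\frac{e^{-y^T\Gamma^{-1}y/2}}{2\pi\sqrt\Delta},
\end{equation}
both evaluated at (\ref{solve}). The result is then averaged over $\tau$, together with the determinant. Substituting (\ref{solve}) gives
\begin{equation}\label{mhat}
\Tr\Gamma^{-1}X=e_1^T\Gamma^{-1}y+\frac{\tau I}\Delta,\qquad
(BE)^\dagger m\,BE=\begin{pmatrix}\theta+\bar k&-v\bar\rho\\-v&\tau+\frac{iv}2(1-\bar\rho)\end{pmatrix}.
\end{equation}

\noindent
\emph{The limit.} By (\ref{conj}), $|\det L|^2=\Delta^{-2}|\det L[(BE)^\dagger mBE,\beta BE]|^2$. Lemma \ref{L1} applies to the last determinant, with (\ref{CD}) and (\ref{mhat}). We may take the limit inside the average over $\tau$. Indeed, the normalized mean of the squared determinant is a polynomial in $\tau$ with bounded degree and coefficients, and the last term in the exponent of (\ref{pX}) is nonpositive.

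The factor $e^{\theta\tau I/\Delta}$ from (\ref{pX}) is removed by the Gaussian shift
\[
\E\,e^{\theta\tau I/\Delta}f(\tau)=e^{\theta^2\kappa I^2/(2\Delta)}\,\E f(\tau+\theta\kappa I).
\]
After this shift, the subtraction of $\theta C$ in Lemma \ref{L1} cancels both diagonal terms containing $\theta$. The argument of $F$ becomes
\[
m_*=\begin{pmatrix}\bar k&-v\bar\rho\\-v&\tau+\frac{iv}2(1-\bar\rho)\end{pmatrix}.
\]
The exponents of order one in (\ref{pX}), (\ref{rows}), (\ref{top}), $\Lambda_N$ and the shift add up to
\[
-\frac12\Big[(y-\theta e_1)^T\Gamma^{-1}(y-\theta e_1)+e_1^T\Gamma^{-1}e_1+\frac{\kappa I^2}\Delta\Big]+2\kappa
=-\frac{2(\alpha\ell+\kappa|\rho|^2)}\delta .
\]
Including the volume element (\ref{vol}), the other factors multiply to
\begin{multline*}
\Omega_N\Delta^{\frac{N-3}2}\,(2\pi\nu^2\sqrt\Delta)^{2-N}\,
\frac{e^{-N\lambda^2/2}}{2\nu^3(2\pi N\Delta)^{3/2}}\\
\times\frac{N^2\sqrt\Delta}{2\pi}\,
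\frac{\nu^{2N-1}e^{N(\lambda^2/2-1)}}{N^2\Delta^2}\ \longrightarrow\ \frac{\Delta^{-7/2}}{16\pi^2}.
\end{multline*}
The density of $(u,\Gamma)$ thus converges pointwise to
\begin{equation}\label{pre}
\frac{\Delta^{-7/2}}{16\pi^2}\,e^{-2(\alpha\ell+\kappa|\rho|^2)/\delta}\,\big\langle\E_\tau F(m_*)\big\rangle .
\end{equation}

It remains to evaluate the last factor. We have $d_1=u+i(v+t)$, $\Pi_1=2v(x+t)$, $d_2=\tau+iI[\frac\alpha2(1-\bar\rho)+\kappa t]$ and $\E\tau^2=\kappa I^2\delta/4$. Average the five terms of (\ref{F}) over $\tau$ and divide by $I^2v$. In order, they become
\begin{align*}
&(x+t)\Big[(\alpha^2+2\alpha\kappa t)(1-\rho_1)+\frac{\kappa-\alpha^2}2\delta+2\kappa^2(1-\sigma\delta)\Big],
\qquad \alpha^2v|\rho|^2,\\
&(\alpha^2+2\alpha\kappa t)\big(u\rho_2+(v+t)\rho_1\big)-\alpha^2(v+t)|\rho|^2,\\
&\alpha\kappa(1-t^2-\sigma)(1+|\rho|^2),\qquad 2\alpha\kappa\sigma|\rho|^2 .
\end{align*}
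By (\ref{xl}), $(x+t)(1-\rho_1)+u\rho_2+(v+t)\rho_1=\ell+t$. The sum is therefore
\begin{multline*}
(\alpha^2+2\alpha\kappa t)\,\ell+\Big[2\kappa^2+\delta\Big(\frac{\kappa-\alpha^2}2-2\kappa^2\sigma\Big)\Big]x\\
+2\kappa(\alpha+\kappa t)+\delta\Big[\frac{\alpha^2+\kappa}2\,t-\alpha\kappa(1-t^2+\sigma)-2\kappa^2t\sigma\Big].
\end{multline*}
Applying $\langle\cdot\rangle$ and the identities (\ref{id1}) of Appendix B gives $g_1\ell+g_2x+g_3$. By (\ref{jac}) and $v=\alpha I$, expression (\ref{pre}) becomes (\ref{main}).

Appendix B shows that (\ref{main}) has total mass one. The finite-$N$ densities have mass at most one, so Scheff\'e's lemma gives convergence in total variation. This proves Proposition \ref{P1}.

\subsection{Derivation of eq.~(\ref{column})}\label{sec:col}

For $a\ge2$ we have $\widehat K_{a1}=w_a^T\psi$. Given $(H,w_1)$, these entries are independent with law $\mathcal N(0,\Gamma)$ in $\mathbb R^2$. The column is thus obtained from $(k,\rho)$ by a transition kernel that does not depend on $N$. Such a kernel does not increase the total variation distance, which proves the first part of Proposition \ref{P2}.

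To obtain (\ref{column}), fix $\rho$ and put $v=cqs$, with a scalar $s>0$, and $u_0=-v\rho_2/q$. Then
\[
\ell=\frac{(u-u_0)^2+1+s^2}{2cs},\qquad \frac{dv}{v^2}=\frac{ds}{cqs^2}.
\]
The conditional density of $(\zeta_2,\dots,\zeta_M)$ is $(\alpha/\pi qs)^{M-1}e^{-\alpha c(r^2-1)/s}$. The integral over $u$ is Gaussian, with variance $s/(2\alpha c)$ and mass $\sqrt{\pi s/(\alpha c)}$. It replaces $\ell$ and $x$ in the numerator of (\ref{main}) by
\[
\frac1{2c}\Big(\frac1s+s+\frac1{2\alpha c}\Big)\qquad\text{and}\qquad
cs+\frac1{2cq}\Big(\frac1s-s+\frac1{2\alpha c}\Big),
\]
where we used $q^2+\rho_2^2=2q-\delta$. The numerator becomes $h_1s+h_0+h_{-1}/s$. The required density is therefore
\[
2\Big(\frac\alpha\pi\Big)^{M+1/2}\int d^2\rho\,\frac{c^{11/2}e^{-2\kappa(c^2-1)}}{q^M}
\sum_{p=-1}^1h_p\int_0^\infty s^{p-M-1/2}e^{-\alpha c(s+r^2/s)}\,ds .
\]
The inner integral equals $2r^{p-M+1/2}\mathcal K_{M-p-1/2}(2\alpha cr)$, which gives (\ref{column}).

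\subsection{Derivation for preserved time-reversal invariance}

Let $\kappa=0$. We first prove (\ref{block}), and then integrate out the diagonal entries.

The matrix $|L|=(L\bar L)^{1/2}$ is real and positive definite. Substitute $(w_1,w_2)=|L|V$, with Jacobian $|\det L|^2$. Rescalings of this kind go back to Brouwer, Frahm and Beenakker \cite{BFB}, and the resulting average is close to the one evaluated in \cite{BF}. We get $Z+\theta=V^TLV$. The joint law of $(G,V)$ is the product of the GOE law and Lebesgue measure, weighted by
\[
\Big(\frac N{2\pi}\Big)^N|\det L|^2\exp\Big(-\frac N2\Tr V^T\bar LLV\Big).
\]
In the notation of Section \ref{sec:prelim}, with this new $V$ and $\tau=s'=0$,
\[
Z=X-\theta+i\alpha\Gamma,\qquad
N\Tr V^T\bar LLV=\Tr\Gamma^{-1}X^2+\alpha^2\Tr\Gamma+\sum_{\rm rows}|s|^2 .
\]
The weights $e^{-|s|^2/2}$ contribute the mass
\[
\det(1+\nu^2N\Gamma)^{-(N-2)/2}\sim(\nu^2N\sqrt\Delta)^{2-N}e^{-(1+\theta^2)\Tr\Gamma^{-1}/2}.
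\]
They change the covariance of each $s$ to $(1+(\nu^2N\Gamma)^{-1})^{-1}$, which tends to $\mathbf 1_2$. Now use (\ref{conj}), (\ref{vol}), (\ref{pX}) and Lemma \ref{L1} with $C=D=\mathbf 1_2$. The density of $(X,\Gamma)$ converges, locally uniformly on $\{\Gamma>0\}$, to
\begin{equation}\label{preblock}
\frac{\Delta^{-4}}{32\pi^3}\,e^{-\alpha T/2}\,\langle F(Z)\rangle .
\end{equation}
For symmetric $Z$ and $C=D=\mathbf 1_2$, formula (\ref{F}) gives
\begin{align*}
F(Z)&=|\det(Z+it)|^2+(1-t^2)\Tr(Z+it)(\bar Z-it)+(1-t^2)^2\\
&=1+\Tr Z\bar Z+|\det Z|^2+(2tT+4t^2)\det Y .
\end{align*}
The second line follows by expanding in $t$ and using $U^2=U\Tr U-\det U$. At $\kappa=0$ the identities (\ref{id1}) give $\langle t^2\rangle=\mu_0-2\mu_1/\alpha$. With $Y=\alpha\Gamma$, expression (\ref{preblock}) becomes (\ref{block}).

\medskip\noindent
\emph{No mass is lost.} The entries of $Z$ are tight by Proposition \ref{P2}. It suffices to show that $1/\det Y$ is tight. Let $p_j$ be the eigenvalues of $(N|L|)^{-2}$, and put $P=\sum_{i<j}p_ip_j$. In an eigenbasis of $G$ we have $Y=\alpha\sum_jp_j\gamma_j\gamma_j^T$. The $\gamma_j$ are independent standard Gaussian vectors in $\mathbb R^2$, independent of $G$.

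Let $\Gamma^{(1)}$ be the one-channel matrix (\ref{Gamma}). It equals $\sum_jp_j\gamma_{j,1}^2o_jo_j^T$, with unit vectors $o_j$ that depend only on $G$. By the Cauchy--Binet formula, $\E[\det\Gamma^{(1)}\mid G]\le P$, so $\det\Gamma^{(1)}/P$ is tight. Proposition \ref{P1} shows that $1/\det\Gamma^{(1)}$ is tight. Hence $1/P$ is tight.

By Cauchy--Binet again, $\det Y/(\alpha^2P)$ is a convex combination of the variables $\det(\gamma_i,\gamma_j)^2$. Jensen's inequality gives
\[
\E\Big(\frac{\det Y}{\alpha^2P}\Big)^{-1/4}\le\E|\det(\gamma_1,\gamma_2)|^{-1/2}<\infty .
\]
So $1/\det Y$ is tight. It follows that (\ref{block}) is a probability density and that the convergence holds in total variation.

\medskip\noindent
\emph{Integration of the diagonal entries.} Fix $Z_{12}=\xi+i\eta$. Put $\omega=\xi\eta/r+ir$ and parametrize
\[
Z_{11}=e^{\vartheta}\omega+e^{\vartheta/2}\sqrt\epsilon\,y_1,\qquad
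Z_{22}=e^{-\vartheta}\omega+e^{-\vartheta/2}\sqrt\epsilon\,y_2,
\]
with $r>|\eta|$ and $\vartheta,y_1,y_2\in\mathbb R$. Then $\det Y=R$, and the volume element is $(2R/\alpha)\,dr\,d\vartheta\,dy_1dy_2$. Completing the squares gives
\[
T=2\varphi\cosh\vartheta+\frac{y_1^2+y_2^2}\alpha .
\]
The integral over $y_1,y_2$ is thus $2\pi$ times an average over standard Gaussian variables. Since $|\omega|^2=n$ and $\omega^2-Z_{12}^2=-R(1+\xi^2/r^2)$, the averages are
\begin{align*}
\E\,T&=2\varphi\cosh\vartheta+2/\alpha,\\
\E\Tr Z\bar Z&=2n\cosh2\vartheta+2\epsilon\cosh\vartheta+2\xi^2+2\eta^2,\\
\E|\det Z|^2&=R^2(1+\xi^2/r^2)^2+2\epsilon n\cosh\vartheta+\epsilon^2 .
\end{align*}
The bracket in (\ref{block}) averages to $b_0+b_1\cosh\vartheta+b_2\cosh2\vartheta$. Finally,
\[
\int_{\mathbb R}e^{-\alpha\varphi\cosh\vartheta}\cosh(p\vartheta)\,d\vartheta=2\mathcal K_p(\alpha\varphi).
\]
This gives (\ref{goe}) as the density of $Z_{12}$. It is even in $\eta$, so it is also the limiting density of $\widehat K_{12}=\bar Z_{12}$. Proposition \ref{P3} is proved.

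\section{Appendices}

\subsection{Appendix A}

We prove Lemma \ref{L1}. The method is the standard dual representation of products of characteristic polynomials (see e.g.\ \cite{BH}), applied here with a random border. Only anticommuting variables are needed, so all steps before the final Laplace approximation are exact identities. The auxiliary notation is local to this appendix.

Let $H'$ be the lower block of $H$, so that $L'=\nu(z-H')$. Then
\[
|\det L[m,\beta]|^2=N^{-4}\nu^{2N-4}\det\mathcal M\,\det\mathcal M^\dagger,\qquad
\mathcal M=\begin{pmatrix}m&-\beta^\dagger/\sqrt{\nu N}\\-\beta/\sqrt{\nu N}&z-H'\end{pmatrix}.
\]
Write the two determinants as Berezin integrals, labelled $f=1,2$, with the convention $\int e^{\bar\chi^T\mathcal M\chi}=\det\mathcal M$. We use $\bar\phi_f,\phi_f$ for the two border components and $\bar\chi_f,\chi_f$ for the other $N-2$. Transposition signs are omitted.

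The covariance of $H'$ is $\E H'_{ij}H'_{kl}=s_+\delta_{il}\delta_{jk}+s_-\delta_{ik}\delta_{jl}$, where $s_\pm=N^{-1}\pm\kappa(\nu N)^{-2}$. Both numbers are positive for large $N$. Hence
\begin{align*}
\E\,e^{-\sum_f\bar\chi_fH'\chi_f}
&=\exp\Big(-\frac{s_+}2\sum_{f,g}(\bar\chi_f\chi_g)(\bar\chi_g\chi_f)+s_-(\bar\chi_1\bar\chi_2)(\chi_2\chi_1)\Big)\\
&=\E_x\exp\Big(i\sum_{f,g}q_{fg}\bar\chi_f\chi_g+p\,\bar\chi_1\bar\chi_2+\bar p\,\chi_2\chi_1\Big).
\end{align*}
Here
\[
q=\begin{pmatrix}x_0+x_1&x_2+ix_3\\x_2-ix_3&x_0-x_1\end{pmatrix},\qquad p=x_4+ix_5 .
\]
The $x_i$ are independent centred real Gaussians, of variance $s_+/2$ for $i\le3$ and $s_-/2$ for $i=4,5$. The $N-2$ components of $\chi$ now decouple. Without the border, each would integrate to $\det J+p\bar p$, where $J=\diag(z,\bar z)+iq$.

Each row of $\beta$ enters the exponent linearly and couples to one component of $\chi$. Its Gaussian average amounts to the replacements
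\[
J_{fg}\to J_{fg}-\frac{\bar\phi_gC\phi_f}{\nu N},\qquad
p\to p+\frac{\phi_2D\phi_1}{\nu N},\qquad
\bar p\to\bar p+\frac{\bar\phi_1\bar D\bar\phi_2}{\nu N}.
\]
Consequently
\begin{equation}\label{dual}
\E|\det\mathcal M|^2=\E_x\int d\phi\;e^{\bar\phi_1m\phi_1+\bar\phi_2m^\dagger\phi_2}
\Big(P_0+\frac{P_1}N+\frac{P_2}{N^2}\Big)^{N-2}.
\end{equation}
Here $P_0=\det J+|p|^2$, the term $P_2$ is quartic in the border variables and independent of $x$ and $N$, and
\[
\nu P_1=-\sum_{f,g}(\adj J)_{fg}\,\bar\phi_fC\phi_g+p\,\bar\phi_1\bar D\bar\phi_2+\bar p\,\phi_2D\phi_1 .
\]

The integrand is a polynomial in $x$ times a Gaussian. We may therefore shift $x_0\to x_0+i\lambda/2$ and $x_1\to x_1-\alpha/(\nu N)$. Write $(x_1,\dots,x_5)=r\mathbf n$ with $\mathbf n\in S^4$, and put $y_\pm=x_0\pm r$. Then
\[
J=\frac\lambda2+ix_0+ir\hat n,\qquad
\hat n=\begin{pmatrix}n_1&n_2+in_3\\n_2-in_3&-n_1\end{pmatrix},\qquad
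P_0=\prod_\pm\Big(\frac\lambda2+iy_\pm\Big).
\]
The Gaussian density becomes $(N/\pi)^3e^{-\frac N2\sum_\pm(y_\pm+i\lambda/2)^2}\omega_N(x)$. Since $1/s_\pm=N\mp\kappa/\nu^2+O(1/N)$, we have $|\omega_N|\le e^{c_0(1+|x|^2)}$ for a constant $c_0$. Moreover, locally uniformly,
\[
\omega_N\to\exp\Big(\frac{2\alpha x_1}\nu+\frac\kappa{\nu^2}\Big[\big(x_0+\tfrac{i\lambda}2\big)^2+r^2-2x_4^2-2x_5^2\Big]\Big).
\]
There are only eight border variables, so the binomial expansion in (\ref{dual}) stops at the fourth order. The power equals $P_0^{N-6}$ times a polynomial of bounded degree, whose coefficients converge to those of $P_0^4e^{P_1/P_0}$.

Each coefficient of (\ref{dual}), as a polynomial in $m,C,D$ and their conjugates, is now a Laplace integral. Its large factor is $[\mathsf g(y_+)\mathsf g(y_-)]^{N-6}$, where
\[
\mathsf g(y)=\Big(\frac\lambda2+iy\Big)e^{-(y+i\lambda/2)^2/2}.
\]
The measure is $\frac12r^4\,dy_+dy_-\,d\mathbf n$ on $y_+>y_-$. The amplitude converges locally uniformly and has at most Gaussian growth, uniformly in $N$.

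On the real line $|\mathsf g|$ has Gaussian decay and is maximal exactly at $\pm\nu$. At these points $(\log\mathsf g)'=0$. The two values of $(\log\mathsf g)''$ are complex conjugate, with real part $-2\nu^2$ and modulus $2\nu$. Also $\mathsf g(\nu)\mathsf g(-\nu)=e^{\lambda^2/2-1}$. At the two points $(y_+,y_-)=\pm(\nu,\nu)$ we have $r=0$, and the factor $r^4$ makes their contribution smaller by $O(N^{-2})$. The leading contribution comes from $(\nu,-\nu)$, that is, from $x_0=0$ and $r=\nu$, where $P_0=1$.

Put $t=n_1$ and $\sigma=n_4^2+n_5^2$. The area measure of $S^4$ projects to $2\pi^2dt\,d\sigma$ on $0<\sigma<1-t^2$. At the saddle, $\omega_N\to e^{\kappa(1-\theta^2)}e^{2\alpha t-2\kappa\sigma}$. The overall constant is therefore
\[
N^{-4}\nu^{2N-4}\Big(\frac N\pi\Big)^3\,\frac{\nu^4}2\,\frac{2\pi}{2\nu N}\,2\pi^2\,
e^{N(\lambda^2/2-1)}e^{\kappa(1-\theta^2)}=\Lambda_N .
\]
This proves the convergence of the coefficients.

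At the saddle $\adj J=\lambda/2-i\nu\hat n$. The remaining Berezin integral has the exponent
\begin{multline*}
\bar\phi_1(m-\theta C)\phi_1+\bar\phi_2(m-\theta C)^\dagger\phi_2+i\sum_{f,g}\hat n_{fg}\bar\phi_fC\phi_g\\
+(n_4+in_5)\bar\phi_1\bar D\bar\phi_2+(n_4-in_5)\phi_2D\phi_1 .
\end{multline*}
Let $C$ and $D$ be diagonal, and rename $m-\theta C$ as $m$. Write $\phi_{fl}$ for component $l$ of $\phi_f$. Only four terms couple $l=1$ to $l=2$:
\[
\mathsf h_1=m_{12}\bar\phi_{11}\phi_{12},\quad \mathsf h_2=m_{21}\bar\phi_{12}\phi_{11},\quad
\mathsf h_3=\bar m_{21}\bar\phi_{21}\phi_{22},\quad \mathsf h_4=\bar m_{12}\bar\phi_{22}\phi_{21}.
\]
Expand in them. Odd orders vanish by parity. Order zero gives $\Pi_1\Pi_2$, and order four gives $|m_{12}m_{21}|^2$. Each of the six pairs has a unique completion by the other terms:
\begin{align*}
\mathsf h_1\mathsf h_2&:\ -m_{12}m_{21}\bar d_1\bar d_2,&
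\mathsf h_3\mathsf h_4&:\ -\bar m_{12}\bar m_{21}d_1d_2,\\
\mathsf h_1\mathsf h_4&:\ (n_2^2+n_3^2)C_1C_2|m_{12}|^2,&
\mathsf h_2\mathsf h_3&:\ (n_2^2+n_3^2)C_1C_2|m_{21}|^2,\\
\mathsf h_1\mathsf h_3&:\ \sigma\,m_{12}\bar m_{21}D_1\bar D_2,&
\mathsf h_2\mathsf h_4&:\ \sigma\,\bar m_{12}m_{21}\bar D_1D_2 .
\end{align*}
Since $n_2^2+n_3^2=1-t^2-\sigma$, the sum is (\ref{F}). This proves the lemma.

\subsection{Appendix B}

Here we derive four identities for $\langle\cdot\rangle$, prove (\ref{tail}), and show that (\ref{main}) has mass one.

Apply the divergence theorem on $0<\sigma<1-t^2$ to vector fields multiplied by $e^{2\alpha t-2\kappa\sigma}$. The fields $(1-t^2-\sigma,0)$ and $(\sigma,-2t\sigma)$ have no flux through the boundary. They give
\begin{equation}\label{id1}
\alpha\langle1-t^2\rangle=\mu_1+\alpha\mu_2,\qquad 2\kappa\langle t\sigma\rangle=\mu_1-\alpha\mu_2 .
\end{equation}
The fields $(1,-2t)$ and $(t,2\sigma-2)$ have flux only through $\sigma=0$. They give
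\begin{equation}\label{id2}
g_1=\cosh2\alpha-\frac{\sinh2\alpha}{2\alpha},\qquad
(3+4\kappa)\mu_0+2\alpha\mu_1-4\kappa\mu_2=\frac{2\sinh2\alpha}\alpha .
\end{equation}

The function (\ref{main}) is nonnegative, being a pointwise limit of densities. We may therefore integrate it in any order. Let $\vartheta=\arg\rho-\arg(1+k^2)$. Since $|1+k^2|=2v\sqrt{x^2-1}$,
\[
\ell=x-|\rho|\sqrt{x^2-1}\cos\vartheta,\qquad \delta^{-7/2}d^2\rho=c^4\,dc\,d\vartheta .
\]
The integrand now depends on $k$ only through $x$, and $du\,dv/v^2$ projects to $2\pi\,dx$ on $x>1$.

Regard $(x,\sqrt{x^2-1}\cos\vartheta,\sqrt{x^2-1}\sin\vartheta)$ as a point of the unit hyperboloid, whose invariant measure is $dx\,d\vartheta$. The Lorentz boost with velocity $|\rho|$ gives new coordinates $(x',\vartheta')$ in which
\[
c\,\ell=x',\qquad x=c\big(x'+|\rho|\sqrt{x'^2-1}\cos\vartheta'\big).
\]
After integration over $\vartheta'$, the marginal density of $c$ is
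\begin{multline*}
8\alpha^2c^4e^{-2\kappa(c^2-1)}\int_1^\infty\Big[\Big(\frac{g_1}c+cg_2\Big)x'+g_3\Big]e^{-2\alpha cx'}dx'\\
=4\alpha\,e^{-2\alpha c-2\kappa(c^2-1)}\Big[(g_1+c^2g_2)\Big(c^2+\frac c{2\alpha}\Big)+c^3g_3\Big].
\end{multline*}
With $\delta=c^{-2}$, the last bracket is the polynomial
\begin{multline*}
2\kappa^2\mu_0\,c^4+\Big(2\alpha\kappa\mu_0+\frac{\kappa^2\mu_0}\alpha+2\kappa^2\mu_1\Big)c^3
+\Big(\frac{\alpha^2+\kappa}2\mu_0+2\alpha\kappa\mu_1-2\kappa^2\mu_2\Big)c^2\\
+\Big[\Big(\alpha+\frac\kappa\alpha\Big)\Big(\frac{\mu_0}4-\kappa\mu_2\Big)+\frac{\alpha^2-\kappa}2\mu_1\Big]c .
\end{multline*}
Comparing coefficients with (\ref{Q}), it equals $(2\alpha+4\kappa c)Q(c)-Q'(c)$. The marginal density is thus the derivative of $-4\alpha Q(c)e^{-2\alpha c-2\kappa(c^2-1)}$, which proves (\ref{tail}). Finally, (\ref{id2}) gives
\[
4\alpha Q(1)=\sinh2\alpha+g_1+\frac{\sinh2\alpha}{2\alpha}=e^{2\alpha}.
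\]
Hence the total mass of (\ref{main}) is $4\alpha Q(1)e^{-2\alpha}=1$.

\begin{thebibliography}{99}
\bibitem{VWZ} J. J. M. Verbaarschot, H. A. Weidenm\"uller and M. R. Zirnbauer, Phys. Rep. 129 (1985) 367.
\bibitem{FSrev} Y. V. Fyodorov and D. V. Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957.
\bibitem{PM} A. Pandey and M. L. Mehta, Gaussian ensembles of random Hermitian matrices intermediate between orthogonal and unitary ones, Commun. Math. Phys. 87 (1983) 449.
\bibitem{LTS} M. {\L}awniczak, B. van Tiggelen and L. Sirko, Experimental investigation of distributions of the off-diagonal elements of the scattering and the Wigner's $\hat K$ matrices for networks with broken time reversal invariance, arXiv:2007.10659.
\bibitem{SSF} D. V. Savin, H.-J. Sommers and Y. V. Fyodorov, Universal statistics of the local Green function in wave chaotic systems with absorption, JETP Lett. 82 (2005) 544.
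\bibitem{RFW} I. Rozhkov, Y. V. Fyodorov and R. L. Weaver, Phys. Rev. E 68 (2003) 016204; Phys. Rev. E 69 (2004) 036206.
\bibitem{FN} Y. V. Fyodorov and A. Nock, On random matrix averages involving half-integer powers of GOE characteristic polynomials, arXiv:1410.5645.
\bibitem{BF} S. Belga Fedeli and Y. V. Fyodorov, Statistics of off-diagonal entries of Wigner $K$-matrix for chaotic wave systems with absorption, arXiv:1905.04157.
\bibitem{BB} P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B 55 (1997) 4695.
\bibitem{Gr} A. Grabsch, Distribution of the Wigner--Smith time-delay matrix for chaotic cavities with absorption and coupled Coulomb gases, arXiv:1909.01002.
\bibitem{Kum} A. Nock, S. Kumar, H.-J. Sommers and T. Guhr, Distributions of off-diagonal scattering matrix elements: exact results, arXiv:1307.4739; S. Kumar, B. Dietz, T. Guhr and A. Richter, Distribution of off-diagonal cross sections in quantum chaotic scattering: exact results and data comparison, arXiv:1711.08320.
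\bibitem{GAG} N. Gluth, A. Aldabag and T. Guhr, Influence of time reversal invariance breaking on the distribution of off-diagonal scattering matrix elements and cross sections, arXiv:2609.37724.
\bibitem{LBB} S. A. van Langen, P. W. Brouwer and C. W. J. Beenakker, Fluctuating phase rigidity for a quantum chaotic system with partially broken time-reversal symmetry, Phys. Rev. E 55 (1997) R1.
\bibitem{Br} P. W. Brouwer, Wavefunction statistics in open chaotic billiards, arXiv:nlin/0302052.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{BFB} P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Quantum mechanical time-delay matrix in chaotic scattering, Phys. Rev. Lett. 78 (1997) 4737.
\bibitem{BH} E. Br\'ezin and S. Hikami, Characteristic polynomials of real symmetric random matrices, Commun. Math. Phys. 223 (2001) 363.
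\end{thebibliography}

\end{document}
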